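# Linear Discriminant Analysis with I.I.D. Signals of Arbitrary Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse+dense model relaxes sparsity in linear discriminant analysis by admitting two kinds of signals. We admit all kinds at once. For two balanced Gaussian classes, let the standardized discriminant coefficients be independent draws from an arbitrary distribution, which may change with the sample size $n$ and the dimension $p$. The covariance matrix is unknown, and we require only that the eigenvalues of the correlation matrix be bounded away from zero and infinity. The benchmark is the Bayes classifier that knows both the coefficient distribution and the covariance matrix. We prove that its error can be matched, uniformly and up to $o(1)$, if and only if $(\log p)^2/n\to0$ and $\min(p/n,n/p)\to0$. When these conditions hold and $p>n$, an explicit polynomial-time rule without tuning parameters matches it. In that regime we also find the optimal error for bounded coefficients.

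*Key words and phrases:* Adaptation, dense signals, empirical Bayes, linear discriminant analysis, unknown covariance

## 1. Introduction

Fisher's linear discriminant analysis (LDA) breaks down when the dimension $p$ far exceeds the sample size $n$ (Bickel and Levina, 2004). The usual remedy is to assume that the discriminant direction is sparse (Cai and Liu, 2011; Mai et al., 2012), and the minimax rates under this assumption are known (Cai and Zhang, 2019).

Wang, Ren and Mai asked whether sparsity can be relaxed. Building on the lava estimator (Chernozhukov et al., 2017), they split the direction into a few large coefficients and many small ones, and imposed no structure on the covariance matrix. Their method, SD-LDA, performs well numerically when $p>n$, but their consistency theorem needs $p\log p/n\to0$. This leaves the underlying question open. When $p\gg n$, how well can one classify without knowing the pattern of the signals or the covariance matrix?

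Existing theory restricts at least one of the two.

- Classification boundaries for rare and weak signals have been found for independent features (Donoho and Jin, 2009; Jin, 2009; Ingster et al., 2009) and for sparse precision matrices (Fan et al., 2013).
- The empirical Bayes classifiers of Greenshtein and Park (2009) and Dicker and Zhao (2016) allow general signal distributions, but are derived for independent features.
- Dobriban and Wager (2018) allow general covariance, but compute the error of one family of rules, for dense signals and $p\asymp n$.
- Han and Zhang (2026) prove empirical Bayes regret bounds under correlated noise. Their benchmark is the coordinatewise Bayes rule, which they show can be worse than the full Bayes rule.

We let the standardized coefficients be independent draws from a completely arbitrary distribution $G$, and we compete with the full Bayes classifier that knows $G$ and the covariance matrix. For two balanced classes and a well-conditioned correlation matrix, we prove three results.

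1. If $p/n\to\infty$ and $(\log p)^2/n\to0$, one explicit classifier matches this oracle, uniformly over $G$ and the covariance matrix.
2. Under the same conditions and for bounded coefficients, the oracle error is given by a formula involving only a one-dimensional posterior mean and the correlation matrix.
3. The conditions are sharp. Outside this regime and the classical regime $p/n\to0$, no classifier matches the oracle uniformly.

The classifier estimates neither $G$ nor the full covariance matrix consistently. For comparison, consistent nonparametric estimation of the prior in linear regression needs $n\ge p^{1-o(1)}$ (Fan et al., 2026). What helps here is the choice of Wang, Ren and Mai to model the discriminant direction itself. That direction is the natural parameter of the Gaussian family. When $p\gg n$, the posterior mean of each weak coefficient turns out to be nearly a function of its own $t$-statistic.

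The ingredients of the classifier are borrowed. Screening by $t$-statistics appears in Fan and Fan (2008). Binning estimated effects and learning a weight for each bin was proposed for polygenic prediction by Chun et al. (2020), who first decorrelate the effects with a reference panel. Our contribution is the particular combination and its optimality theory.

Section 2 describes the model and the method, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the supplementary materials that follow.

## 2. Methodology

### 2.1 Background

Let $Y$ be uniform on $\{1,2\}$ and let $\mathbf X\mid Y=k\sim N(\boldsymbol\mu_k,\Sigma)$ in $\mathbb R^p$. Put
$$\boldsymbol\mu_0=(\boldsymbol\mu_1+\boldsymbol\mu_2)/2,\qquad \boldsymbol\theta=\Sigma^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)/2 ,$$
so that the class means are $\boldsymbol\mu_0\mp\Sigma\boldsymbol\theta$. With known parameters, the best rule uses the sign of $\boldsymbol\theta^T(\mathbf X-\boldsymbol\mu_0)$. We observe $n/2$ training vectors from each class.

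Write $\Sigma=DRD$, where $D$ is the diagonal matrix of standard deviations and $R$ is the correlation matrix. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2 The random signal assumption

Fix $\kappa>1$. We assume the following.

**(A1)** The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$.

**(A2)** The entries of $D\boldsymbol\theta$ are independent with a common distribution $G$.

No sparsity, symmetry or moment condition is placed on $G$, and it may depend on $(n,p)$. Sparse signals, dense signals, rare and weak signals, and mixtures of any number of scales are all included.

Let $\Omega$ be the set of all $\omega=(G,\Sigma,\boldsymbol\mu_0)$ satisfying (A1). For a classifier $\mathcal C$, let $\mathrm{Err}(\mathcal C;\omega)$ be its probability of misclassifying a new observation, averaged over $\boldsymbol\theta$ and the training data. The oracle error is
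$$\mathrm{Err}^*(\omega)=\inf_{\mathcal C}\mathrm{Err}(\mathcal C;\omega).$$
The infimum is over all measurable rules, linear or not. Thus the oracle knows $\omega$, but must learn $\boldsymbol\theta$ from the data.

### 2.3 Estimation

Put $b=n^{-1/4}$. For $0<\varepsilon<1/2$, define
$$\lambda=\sqrt{2\log(1/\varepsilon)},\qquad h=\lambda^{-1/2}+(\lambda b)^{1/2},\qquad \tau(\varepsilon)=b\lceil(\lambda+h)/b\rceil. \tag{2.1}$$
For $p>2n$, the classifier $\hat{\mathcal C}$ uses $\tau=\tau(n/p)$ and has four steps.

**Step 1: marginal statistics.** Hold out $\lceil\sqrt n\rceil$ observations from each class. From the other $n_1$ observations, compute $\hat{\mathbf d}$, half the difference of the class means. Divide these observations into two nearly equal balanced groups, with pooled sample covariance matrices $S_1$ and $S_2$. Put
$$\hat\sigma_j^2=(S_1)_{jj},\qquad T_j=\sqrt{n_1}\,\hat d_j/\hat\sigma_j,\qquad A=\{j:|T_j|>\tau\}.$$

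**Step 2: dense directions.** Cut the real line into cells at the multiples of $b$ in $[-\tau,\tau]$. Let $\mathcal D$ be the space of vectors $(g(T_j)/\hat\sigma_j)_{j\le p}$, where $g$ is affine on each cell. Continuity of $g$ is not required.

**Step 3: sparse directions.** Consider the vectors that vanish off $A$ and whose restrictions to $A$ are
$$(S_{2,AA})^{+}\hat{\mathbf d}_A\qquad\text{or}\qquad (S_{2,AA})^{+}(S_2\boldsymbol\beta)_A,\quad\boldsymbol\beta\in\mathcal D,$$
where $+$ denotes the pseudoinverse. Let $\mathcal S$ be the span of these vectors and of the coordinate vector at which $|T_j|$ is largest.

**Step 4: combination.** Take a basis $\mathbf w_1,\mathbf w_2,\ldots$ of $\mathcal V=\mathcal S+\mathcal D$. Fit Fisher's rule to the features $\mathbf w_1^T\mathbf X,\mathbf w_2^T\mathbf X,\ldots$ on the held-out observations.

The fitted direction is a sparse vector plus a dense vector, and it is computed by linear algebra alone. We have $\dim\mathcal V\le 8\tau/b+10$, which is $o(\sqrt n)$ when $(\log p)^2/n\to0$. Step 4 is therefore a low-dimensional problem.

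## 3. Theory

All limits are taken as $n\to\infty$, with $p=p_n$ and $\kappa$ fixed.

**Theorem 1.** *Assume (A1) and (A2). If $p/n\to\infty$ and $(\log p)^2/n\to0$, then*
$$\sup_{\omega\in\Omega}\{\mathrm{Err}(\hat{\mathcal C};\omega)-\mathrm{Err}^*(\omega)\}\to0 .$$

To describe the common error, let $\mathbf t=\sqrt{n+1}\,D\boldsymbol\theta$, and let $\boldsymbol\xi\sim N(0,R)$ be independent of $\mathbf t$. Define
$$\eta(x)=E(t_1\mid t_1+\xi_1=x),\qquad v_j=\eta(t_j+\xi_j). \tag{3.1}$$

**Theorem 2.** *Under the conditions of Theorem 1, fix $B<\infty$. Uniformly over $\omega\in\Omega$ with $G$ supported on $[-B,B]$,*
$$\mathrm{Err}^*(\omega)=E\,\Phi\left(-\sqrt{\frac{\mathbf v^TR\mathbf v}{n+1}}\right)+o(1). \tag{3.2}$$

For sparse+dense signals, the formula separates into two contributions.

**Corollary 1.** *Under the conditions of Theorem 1, let $G=(1-\pi)\,\mathrm{Unif}\{-q,q\}+\pi G_1$. Suppose that $p\pi=O(1)$, $npq^4=O(1)$, and $G_1$ is supported on $\{c\le|x|\le B\}$ for fixed $c,B>0$. Let $\boldsymbol\delta$ keep the entries of $D\boldsymbol\theta$ drawn from $G_1$ and set the others to zero. Then both $\mathrm{Err}^*$ and $\mathrm{Err}(\hat{\mathcal C})$ equal*
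$$E\,\Phi\left(-\sqrt{\|\boldsymbol\delta\|^2+nq^4\operatorname{tr}(R^2)}\right)+o(1).$$

Since $\operatorname{tr}(R^2)\ge p$, correlation makes these dense signals more useful. The whole gain is available without knowing $R$.

The last theorem determines exactly when the oracle can be matched.

**Theorem 3.** *Assume (A1) and (A2). Then*
$$\inf_{\mathcal C}\sup_{\omega\in\Omega}\{\mathrm{Err}(\mathcal C;\omega)-\mathrm{Err}^*(\omega)\}\to0$$
*if and only if $(\log p)^2/n\to0$ and $\min(p/n,n/p)\to0$.*

The two obstructions are different. When $p\asymp n$, the unknown correlations cause a loss even if $G$ and $D$ are known. When $\log p$ is of order $\sqrt n$ or larger, the unknown variances cause a loss even if $G$ is known and $R=I_p$.

## 4. Discussion

Under (A1) and (A2), and for $(\log p)^2\ll n\ll p$, prior knowledge of the signal distribution and the covariance matrix has asymptotically no value for classification. A sparse+dense direction is optimal for every signal distribution, provided that its dense part may depend nonlinearly on the $t$-statistics.

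The results concern prediction error averaged over a random direction. They give no rate for the $o(1)$ terms and make no claim about the SD-LDA estimator itself. The method has not been evaluated numerically. Extensions to several classes and to correlation matrices with diverging eigenvalues are not treated here.

## Supplementary Materials

We write $a\lesssim a'$ if $a\le Ca'$ for all large $n$. The constants $c,C>0$ may change from line to line. We also write $\|\mathbf a\|_R^2=\mathbf a^TR\mathbf a$ and $E(W;\mathcal E)=E(W1_{\mathcal E})$.

We use the following standard facts, where $\gamma$ is the standard Gaussian measure.

- The Poincaré inequality: $\operatorname{Var}_\gamma(f)\le\int f'^2d\gamma$.
- The logarithmic Sobolev inequality (Gross, 1975): $\mathrm{KL}(Q\|\gamma)\le\frac12\int\|\nabla\log(dQ/d\gamma)\|^2dQ$.
- A sample covariance matrix of $k$ standard Gaussian vectors in dimension $o(k)$ differs from the identity by $o_P(1)$ in operator norm.

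### S1. Approximation of the posterior mean

In Sections S1–S3, we assume $p/n\to\infty$ and $(\log p)^2/n\to0$. By equivariance, take $D=I_p$ and $\boldsymbol\mu_0=0$.

Put $\alpha=(n+1)/n_1-1\asymp b^2$. We may write
$$\mathbf z:=\sqrt{n+1}\,\hat{\mathbf d}=R\mathbf t+\boldsymbol\xi+\mathbf e,\qquad \boldsymbol\xi\sim N(0,R),\quad\mathbf e\sim N(0,\alpha R),$$
where $\mathbf t,\boldsymbol\xi,\mathbf e,S_1,S_2$ are independent. With $\mathbf u=(R-I_p)\mathbf t$ and $s_j=\sqrt{1+\alpha}\,\hat\sigma_j$,
$$T_j=(t_j+u_j+\xi_j+e_j)/s_j .$$
Chi-square tail bounds give $P(|s_j-1|>y)\le Ce^{-cny^2}$. In particular, $\max_j|\hat\sigma_j-1|=o_P(1)$.

Let $G$ have bounded support. Put $J=Ev_1^2$, $\mathcal F=\sigma(\mathbf z,S_1,S_2)$ and $\hat{\mathbf t}=E(\mathbf t\mid\mathcal F)=E(\mathbf t\mid\mathbf z)$. Given the other coordinates $\mathbf t_{-j}$, the likelihood of $t_j$ based on $R\mathbf t+\boldsymbol\xi$ is that of the single observation $t_j+\xi_j$. Hence
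$$v_j=E(t_j\mid\mathbf t_{-j},R\mathbf t+\boldsymbol\xi,\mathbf e,S_1,S_2),\qquad \hat{\mathbf t}=E(\mathbf v\mid\mathcal F). \tag{S.1}$$
Revealing $\mathbf t_{-j}$ is the device behind the single-user bound in multiuser detection (Verdú, 1998). We show that it changes almost nothing under the following condition.

**(W)** $G$ has bounded support, and $\varepsilon=\varepsilon_n$ satisfies $n/p\le\varepsilon\to0$ and $J=O(\varepsilon)$.

Under (W), we define $\lambda,h,\tau$ and $A$ from this $\varepsilon$, and put $N=p\varepsilon$. Then $\lambda\to\infty$, $\lambda b\to0$, $h\to0$ and $\lambda+h\le\tau\le\lambda+2h$.

**Proposition 1.** *Under (W), there is a nonrandom function $g$, constant on each cell in $[-\tau,\tau]$ and zero outside, such that*
$$E|A|\lesssim N/\lambda^2,\qquad E\|(\mathbf z-R\hat{\mathbf t})_A\|^2=o(N),$$
$$E\|\hat{\mathbf t}-\mathbf v\|^2=o(N),\qquad E\sum_{j\notin A}\{\hat t_j-g(T_j)\}^2=o(N).$$

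The proof uses three lemmas.

**Lemma 1.** *Let $W$ be bounded and independent of $\xi\sim N(0,1)$, and put $\mathcal J(W)=E\{E(W\mid W+\xi)^2\}$. For $x>0$,*
$$P(|W+\xi|>x)\le4\Phi(-x)+4\mathcal J(W)/x^2 .$$

*Proof.* Let $H^2$ be the density of $W+\xi$ with respect to $\gamma$, with $H>0$. Since $2H'/H$ is the posterior mean, $\mathcal J=4\int H'^2d\gamma$. The Poincaré inequality gives $\int(H-1)^2d\gamma\le2\operatorname{Var}_\gamma(H)\le\mathcal J/2$.

For $k=H-1$, integration by parts gives
$$\int y^2k^2d\gamma=\int k^2d\gamma+2\int ykk'd\gamma\le\int k^2d\gamma+\tfrac12\int y^2k^2d\gamma+2\int k'^2d\gamma .$$
Thus $\int y^2k^2d\gamma\le2\mathcal J$. Now integrate $H^2\le2+2k^2$ over $|y|>x$. ∎

In the next two lemmas, $t,u,\xi,e,s,T,v$ denote the coordinates at an independent, uniformly random index $j$. The first five are mutually independent, because they are independent given $j$ and only the law of $u_j$ depends on $j$. Define
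$$\rho=\frac{2\kappa+1}{2\kappa+2},\qquad \psi(a)=\frac{\lambda^2-(\lambda-|a|)_+^2}{2}.$$
The function $\psi$ is $\lambda$-Lipschitz and vanishes at zero. It is concave and nondecreasing in $|a|$, and hence subadditive.

**Lemma 2.** *Under (W):*

(i) $Et^2+Eu^2\lesssim\sqrt\varepsilon$.

(ii) $P(|t+u+\xi|>\lambda)\lesssim\varepsilon$, *and* $P(|t+u+\xi|>\lambda+h/2)+P(|u|>\rho\lambda)\lesssim\varepsilon/\lambda^2$.

(iii) $Ee^{\psi(t)}\lesssim\lambda$, *and* $E\{e^{\psi(u)};\varepsilon^{1/8}<|u|\le\rho\lambda\}\lesssim e^{-c\lambda^2}$.

*Proof.* (i) We have $Et^2=E\{v(t+\xi)\}\le\{J(1+Et^2)\}^{1/2}$ and $Eu^2\le\kappa^2Et^2$.

(ii) For $0\le a\le a_*:=1+1/\kappa$, the matrix $R_a=I_p+a(R-I_p)$ is a positive definite correlation matrix with norm at most $2\kappa$. Consider the observation $\mathbf z_a\sim N(R_a\mathbf t,R_a)$. The argument for (S.1) gives $E\|E(\mathbf t\mid\mathbf z_a)\|^2\le pJ$. By Jensen's inequality,
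$$\mathcal J(t+au)\le p^{-1}E\|R_aE(\mathbf t\mid\mathbf z_a)\|^2\le4\kappa^2J .$$
Also $\Phi(-\lambda)\le\varepsilon$ and $\Phi(-\lambda-h/2)\le\varepsilon e^{-\sqrt\lambda/2}$. Lemma 1 therefore gives
$$P(|t+au+\xi|>\lambda)\lesssim\varepsilon,\qquad P(|t+au+\xi|>\lambda+h/2)\lesssim\varepsilon/\lambda^2. \tag{S.2}$$
Taking $a=1$ proves the bounds for $t+u+\xi$.

Now take $a=a_*$, and note that $a_*\rho=1+1/(2\kappa)$. If $|u|>\rho\lambda$ and $|t+\xi|\le1$, the second event in (S.2) occurs for large $n$. These two conditions are independent, and the latter has probability at least $1/2$. This proves the bound for $u$.

(iii) For any $W$ independent of $\xi$,
$$P(|W+\xi|>\lambda\mid W)\ge\Phi\{-(\lambda-|W|)_+\}\ge c\lambda^{-1}\varepsilon e^{\psi(W)} .$$
By (S.2), $Ee^{\psi(t+au)}\lesssim\lambda$, and $a=0$ gives the first claim. Taking $a=a_*$ and restricting to $|t|\le1/\lambda$, which has probability tending to one, gives $Ee^{\psi(a_*u)}\lesssim\lambda$.

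On $\lambda/16\le|u|\le\rho\lambda$, we have $\psi(a_*u)-\psi(u)\ge c\lambda^2$. This range contributes $O(\lambda e^{-c\lambda^2})$. On $|u|<\lambda/16$, we have $e^{\psi(u)}\le\varepsilon^{-1/8}$, while $P(|u|>\varepsilon^{1/8})\lesssim\varepsilon^{1/4}$ by (i). This range contributes $O(\varepsilon^{1/8})$. ∎

On each cell in $[-\tau,\tau]$, let $g$ be the value of smallest modulus that $\eta$ takes on the closed cell. Then $|g|\le|\eta|$.

**Lemma 3.** *Under (W):*

(i) $P(|T|>\tau)\lesssim\varepsilon/\lambda^2$ *and* $E\{(\xi+e)^2;|T|>\tau\}=o(\varepsilon)$.

(ii) $E[\{v-g(T)\}^2;|T|\le\tau]=o(\varepsilon)$.

*Proof.* Put $\Delta=|e|+2\lambda|s-1|$, so that $P(\Delta>y)\le Ce^{-cy^2/b^2}$. Since $\lambda b\to0$ and $h/(\lambda b)\to\infty$, for every fixed $k$,
$$P(\Delta>h/2)=o(\varepsilon^k),\qquad E(e^{k\lambda\Delta};\Delta>h/\lambda)\to0. \tag{S.3}$$

(i) If $|T|>\tau$ and $\Delta\le h/2$, then $|t+u+\xi|>\lambda+h/2$ and $|e|\le1$. Lemma 2(ii) and (S.3) give the probability bound.

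With the Cauchy–Schwarz inequality on $\{\Delta>h/2\}$, they also show that $e^2$ and $\xi^21\{|\xi|\le\lambda^{3/4}\}$ contribute $o(\varepsilon)$. It remains to bound
$$E\{\xi^2;\ |\xi|>\lambda^{3/4},\ |t+u+\xi|>\lambda+h/2\}.$$
Change variables by moving $\xi$ toward zero by $h_0=\lambda^{-1/2}/2\le h/2$. After the move, $|t+u+\xi|$ still exceeds $\lambda$. The expectation is therefore at most
$$\sup_{y>\lambda^{3/4}}y^2e^{-h_0y+h_0^2/2}\cdot P(|t+u+\xi|>\lambda)=o(\varepsilon).$$

(ii) Let $f$ be the density of $t+\xi$. Since $P(|t|\le1/\lambda)\to1$, we have $f\ge c\phi$ on $[-3\tau,3\tau]$. As in Jiang and Zhang (2009), Jensen's inequality gives
$$e^{\{\eta(x)-x\}^2/2}\le E(e^{\xi^2/2}\mid t+\xi=x)=\phi(0)/f(x).$$
Because $f'/f=\eta-x$, it follows that
$$|\eta|+|f'/f|\lesssim\lambda\quad\text{on }[-3\tau,3\tau]. \tag{S.4}$$
Consequently,
$$\int_{-\tau}^{\tau}\eta^2dx\lesssim J/\phi(\lambda)+\lambda^2h=o(\lambda^2). \tag{S.5}$$

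Let $\mathcal E=\{|u|\le\varepsilon^{1/8},\ \Delta\le h/\lambda\}$. This event is independent of $v$, and $P(\mathcal E)\to1$.

*The complement of $\mathcal E$.* We claim that the subdensity of $T$ on $\mathcal E^c$ is at most
$$o(1)f(x)+C\varepsilon/\lambda^2,\qquad\text{uniformly for }|x|\le\tau. \tag{S.6}$$
There are three parts.

(a) Suppose $|u|>\rho\lambda$ or $\Delta>h/2$. The density of $T$ given $(t,u,e,s)$ is at most $s$. By Lemma 2(ii) and (S.3), this part contributes $O(\varepsilon/\lambda^2)$.

(b) Suppose $|u|\le\varepsilon^{1/8}$ and $h/\lambda<\Delta\le h/2$. By (S.4), the density given $(u,e,s)$ satisfies $sf(sx-e-u)\le Ce^{C\lambda\Delta}f(x)$. By (S.3), this part contributes $o(1)f(x)$.

(c) Suppose $\varepsilon^{1/8}<|u|\le\rho\lambda$ and $\Delta\le h/2$. The point $x'=sx-e$ satisfies $|x'-x|\le h/2$ and $|x'|\le\lambda+3h$. The function $y^2-(y-|t+u|)_+^2$ is nondecreasing in $y\ge0$, with derivative at most $2y$. Hence the density given $(t,u,e,s)$ satisfies
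$$s\phi(x'-t-u)\le2\phi(x)e^{C\lambda h+\psi(t+u)}\le2\phi(x)e^{C\lambda h+\psi(t)+\psi(u)}.$$
By Lemma 2(iii) and $h=o(\lambda)$, this part contributes $o(1)\phi(x)\le o(1)f(x)$.

This proves (S.6). Combining it with $|g|\le|\eta|$ and (S.5), we get $E\{g(T)^2;\mathcal E^c,|T|\le\tau\}=o(\varepsilon)$. By independence, $E(v^2;\mathcal E^c)=JP(\mathcal E^c)=o(\varepsilon)$.

*The event $\mathcal E$.* Put $r=3h/\lambda$. On $\mathcal E\cap\{|T|\le\tau\}$, we have $|t+\xi|\le\tau+1$, and $g(T)$ is a value of $\eta$ at a point within $r$ of $t+\xi$. The posterior mean $\eta$ is nondecreasing. With $F=\eta|\eta|$, we therefore have
$$\{v-g(T)\}^2\le2\{F(t+\xi+r)-F(t+\xi-r)\}.$$
Let $\chi(x)=\min\{1,(\tau+2-|x|)_+\}$. The contribution of $\mathcal E$ is at most
$$2\int\{F(x+r)-F(x-r)\}(\chi f)(x)\,dx=2\int F(x)\{(\chi f)(x-r)-(\chi f)(x+r)\}\,dx .$$
By (S.4), this is $O(r\lambda J)=o(\varepsilon)$. ∎

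*Proof of Proposition 1.* The first two claims follow from Lemma 3(i), since $A$ is $\mathcal F$-measurable and $\mathbf z-R\hat{\mathbf t}=E(\boldsymbol\xi+\mathbf e\mid\mathcal F)$.

Put $\boldsymbol\zeta=\boldsymbol\xi+\mathbf e$ and $\mathbf y=R^{-1}\mathbf z=\mathbf t+R^{-1}\boldsymbol\zeta$. The Gaussian variable $(R^{-1}\boldsymbol\zeta)_j-\zeta_j$ has bounded variance and is uncorrelated with $\zeta_j$. It is thus independent of $(\mathbf t,\zeta_j,s_j)$, which determines whether $j\in A$. Therefore
$$E\|(\mathbf y-\mathbf t)_A\|^2\lesssim E\|\boldsymbol\zeta_A\|^2+E|A|=o(N).$$
By (S.1) and Jensen's inequality, $E\|(\mathbf y-\mathbf v)_A\|^2=o(N)$.

Together with Lemma 3(ii), this shows that $\mathbf v$ has mean squared distance $o(N)$ from the $\mathcal F$-measurable vector equal to $y_j$ on $A$ and to $g(T_j)$ off $A$. The conditional expectation $\hat{\mathbf t}=E(\mathbf v\mid\mathcal F)$ is at least as close to $\mathbf v$. The last two claims follow. ∎

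### S2. From the posterior mean to classification error

Define
$$\Gamma(\mathbf a)=\max\{\mathbf w^TR\mathbf a:\mathbf w\in\mathcal V,\ \|\mathbf w\|_R=1\}.$$
This is the $R$-norm of the $R$-orthogonal projection of $\mathbf a$ onto $\mathcal V$.

**Lemma 4.** *Assume (W), and let $M\ge n+1$ satisfy $N=O(M)$. Then*
$$E\Phi\{-\Gamma(\mathbf t)/\sqrt M\}\le E\Phi\{-\Gamma(\hat{\mathbf t})/\sqrt M\}+o(1).$$
*If $N=O(n)$, then also $\mathrm{Err}^*=E\Phi(-\|\hat{\mathbf t}\|_R/\sqrt{n+1})+o(1)$.*

*Proof.* Let $\mathcal G\supset\mathcal F$ be generated by all the training data. Given $\mathbf t$, draw $\mathbf x\sim N(R\mathbf t/\sqrt M,R)$ independently of them. Let $Q$ be the law of $\mathbf x$ given $\mathcal G$, and let $Q_0=N(R\hat{\mathbf t}/\sqrt M,R)$.

After whitening, the gradient of $\log(dQ/dQ_0)$ is $R^{1/2}\{E(\mathbf t\mid\mathcal G,\mathbf x)-\hat{\mathbf t}\}/\sqrt M$. The logarithmic Sobolev inequality and the orthogonality of conditional expectations give
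$$E\,\mathrm{KL}(Q\|Q_0)\le\frac{\kappa}{2M}\left\{E\|E(\mathbf t\mid\mathcal G,\mathbf x)\|^2-E\|\hat{\mathbf t}\|^2\right\}.$$
Given $\mathbf t_{-j}$, the pair $(\mathcal G,\mathbf x)$ amounts to a Gaussian observation of $t_j$ with precision $n/(n+1)+1/M\le1$. So the first term in braces is at most $pJ=E\|\mathbf v\|^2$. By (S.1), the expression in braces is at most $E\|\mathbf v-\hat{\mathbf t}\|^2=o(N)$. Pinsker's inequality now gives $E\,\mathrm{TV}(Q,Q_0)\to0$.

Let $\mathbf w$ attain $\Gamma(\hat{\mathbf t})$. Then
$$E\Phi\{-\Gamma(\mathbf t)/\sqrt M\}\le P(\mathbf w^T\mathbf x<0)=E\Phi\{-\Gamma(\hat{\mathbf t})/\sqrt M\}+o(1).$$
For $M=n+1$, the laws of a new observation given $\mathcal G$ and its label are $Q$ and its reflection. Replacing them by $Q_0$ and its reflection changes the expected Bayes error by $o(1)$. This proves the second claim. ∎

**Lemma 5.** *Conditionally on $\mathbf t$, and uniformly in $\mathbf t$:*

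(i) *The error of $\hat{\mathcal C}$ is at most $E[\Phi\{-\Gamma(\mathbf t)/\sqrt{n+1}\}\mid\mathbf t]+o(1)$.*

(ii) *If $\|\mathbf t\|^2\ge cp$ for a fixed $c>0$, then $\Gamma(\mathbf t)/\sqrt n\to\infty$ in probability.*

(iii) $\Gamma(\mathbf t)\ge\{1-o_P(1)\}\|R\mathbf t\|_\infty-o_P(\sqrt n)$.

*Proof.* (i) Condition also on $\mathcal F$, and use an $R$-orthonormal basis of $\mathcal V$. The held-out features are $N(\pm\mathbf a,I)$ with $\|\mathbf a\|=\Gamma(\mathbf t)/\sqrt{n+1}$. Their dimension is $o(\sqrt n)$. The sample means and covariance therefore have errors $o_P(1)$ in norm, uniformly in $\mathbf a$.

It follows that Fisher's unit direction has inner product at least $\{1-o_P(1)\}\|\mathbf a\|-o_P(1)$ with $\mathbf a$, and that its intercept is $o_P(1)$. This proves (i).

(ii) The vector $w_j=T_j/\hat\sigma_j=z_j/(s_j\hat\sigma_j)$ lies in $\mathcal V$. The denominators are independent of $\mathbf z$, and they all lie in $[1/2,2]$ with probability tending to one. Hence $\mathbf w^TR\mathbf t\ge\|R\mathbf t\|^2/2-O_P(\|R\mathbf t\|)$ and $\|\mathbf w\|_R=O_P(\|R\mathbf t\|)$. Now use $p/n\to\infty$.

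(iii) Use the coordinate vector at the largest $|T_j|$, together with $\|\boldsymbol\xi+\mathbf e\|_\infty=O_P(\sqrt{\log p})$. ∎

### S3. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorems 1 and 2.* First take any sequence $\omega_n$ with $G$ supported on $[-B,B]$. By passing to subsequences, it suffices to treat three cases.

**Case 1: $J=O(n/p)$.** Apply Proposition 1 with $\varepsilon=n/p$, so that $N=n$. Lemma 4 and $\|\hat{\mathbf t}-\mathbf v\|=o_P(\sqrt n)$ give (3.2).

Let $\boldsymbol\beta=(g(T_j)/\hat\sigma_j)_j\in\mathcal D$, which vanishes on $A$. Let $\mathbf w^0$ and $\mathbf w$ both equal $\boldsymbol\beta$ off $A$, and put
$$\mathbf w^0_A=\hat{\mathbf t}_A,\qquad \mathbf w_A=(S_{2,AA})^+(\mathbf z-S_2\boldsymbol\beta)_A .$$
Then $\mathbf w\in\mathcal V$. By (S.1) and Proposition 1, $\|\hat{\mathbf t}\|=O_P(\sqrt n)$ and $\|\mathbf w^0-\hat{\mathbf t}\|=o_P(\sqrt n)$.

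The span of $\boldsymbol\beta$ and the coordinate vectors in $A$ is independent of $S_2$ and has dimension $o_P(n)$. On this span, the bilinear form $S_2-R$ has norm $o_P(1)$. So, with probability tending to one, $S_{2,AA}$ has a bounded inverse and
$$S_{2,AA}(\mathbf w-\mathbf w^0)_A=(\mathbf z-S_2\mathbf w^0)_A .$$
The right side has norm at most $\|(\mathbf z-R\hat{\mathbf t})_A\|+o_P(\sqrt n)=o_P(\sqrt n)$.

Thus $\|\mathbf w-\hat{\mathbf t}\|=o_P(\sqrt n)$, and $\Gamma(\hat{\mathbf t})=\|\hat{\mathbf t}\|_R-o_P(\sqrt n)$. Lemma 5(i) and Lemma 4 give $\mathrm{Err}(\hat{\mathcal C})\le\mathrm{Err}^*+o(1)$.

In the other two cases, $pJ/n\to\infty$. We first show that then
$$\|\mathbf v\|^2/(pJ)\to1\quad\text{in probability}. \tag{S.7}$$
Entrywise powers of $R$ have operator norm at most $\kappa$, by Schur's inequality. The Hermite expansion therefore gives $\operatorname{Var}\{\sum_jk(\xi_j)\}\le\kappa p\operatorname{Var}\{k(\xi_1)\}$ for every square-integrable $k$. Conditioning on $\boldsymbol\xi$, we obtain
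$$\operatorname{Var}(\|\mathbf v\|^2)\le(1+\kappa)pEv_1^4\le(1+\kappa)B^2(n+1)pJ .$$
This proves (S.7), so the right side of (3.2) tends to zero. It remains to show that $\mathrm{Err}(\hat{\mathcal C})\to0$.

**Case 2: $J\to0$ and $pJ/n\to\infty$.** Apply Proposition 1 with $\varepsilon=J$ and $N=pJ$, so that $A$ now refers to the threshold $\tau(J)$. By (S.7), $\|\hat{\mathbf t}\|^2/N\to1$ in probability.

Since $\tau(J)$ is a multiple of $b$ not exceeding $\tau(n/p)$, the space $\mathcal D$ contains
$$(T_j1\{j\in A\}/\hat\sigma_j)_j\qquad\text{and}\qquad(g(T_j)/\hat\sigma_j)_j .$$
These vectors are within $o_P(\sqrt N)$ of $\mathbf a=(R\hat{\mathbf t})_A$ and $\mathbf a'=\hat{\mathbf t}_{A^c}$, respectively, where both are padded with zeros. Hence both $\|\mathbf a\|^2=\mathbf a^TR\hat{\mathbf t}$ and $\mathbf a'^TR\hat{\mathbf t}$ are at most $C\sqrt N\,\Gamma(\hat{\mathbf t})+o_P(N)$. On the other hand,
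$$\|\hat{\mathbf t}\|^2/\kappa\le\hat{\mathbf t}^TR\hat{\mathbf t}\le\|\mathbf a\|\|\hat{\mathbf t}\|+\mathbf a'^TR\hat{\mathbf t}.$$
It follows that $\Gamma(\hat{\mathbf t})\ge c\sqrt N$ with probability tending to one.

For fixed $L$, put $M=N/L^2$, which eventually exceeds $n+1$. Lemma 5(i) and Lemma 4 give
$$\mathrm{Err}(\hat{\mathcal C})\le E\Phi\{-\Gamma(\mathbf t)/\sqrt M\}+o(1)\le\Phi(-cL)+o(1).$$
Let $L\to\infty$.

**Case 3: $J\ge c>0$.** Here $Et_1^2\ge c$ and $\operatorname{Var}(\|\mathbf t\|^2)\le B^2(n+1)pEt_1^2$. So $\|\mathbf t\|^2\ge cp/2$ with probability tending to one, and Lemma 5(i) and (ii) apply.

This proves Theorem 2, and it proves Theorem 1 for $G$ supported on $[-B,B]$.

**Removing the bound on $G$.** Fix $B$. Given $\|\boldsymbol\theta\|_\infty\le B$, the coefficients are i.i.d. from a distribution on $[-B,B]$. On this event, the conditional error of $\hat{\mathcal C}$ therefore exceeds that of any rule, including the oracle for $G$, by at most $o(1)$.

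On the complementary event, condition on the multiset of entries of $\mathbf t$. If $\|\mathbf t\|^2\ge p$, the error of $\hat{\mathcal C}$ is $o(1)$ by Lemma 5(i) and (ii).

Otherwise, fix an entry of largest modulus and let $j$ be its position. This position is uniform, and the other entries are uniformly permuted. The variance formula for sampling without replacement gives
$$E(u_j^2\mid j)\lesssim\Big\{\Big(\sum_{k\ne j}R_{jk}\Big)^2+\sum_{k\ne j}R_{jk}^2\Big\}\frac{\|\mathbf t\|^2}{p}.$$
The average of the expression in braces over $j$ is at most $2\kappa^2$. Thus $\|R\mathbf t\|_\infty\ge B\sqrt{n+1}-O_P(1)$. By Lemma 5(i) and (iii), the error is at most $\Phi(-B)+o(1)$.

The supremum in Theorem 1 is therefore at most $\Phi(-B)+o(1)$ for every $B$. Let $B\to\infty$. ∎

*Proof of Corollary 1.* Put $a=q\sqrt{n+1}$. Then $pa^4=O(n)$ and $a\to0$. Thresholding $|t_j+\xi_j|$ identifies the mixture component with error probability at most $e^{-c'n}$, for some $c'>0$. Revealing the components therefore changes $\mathbf v$ by $O(pne^{-c'n})=o(1)$ in mean square.

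Given the component, the posterior mean is within $O(1)$ of $t_j$ in $L^2$ for a sparse coordinate. For a dense coordinate, it equals $a\tanh\{a(t_j+\xi_j)\}=a^2\xi_j+o(a^2)$ in $L^2$. Hence
$$\big\|\mathbf v/\sqrt{n+1}-\boldsymbol\delta-qa\boldsymbol\xi\big\|=o_P(1).$$
Now $\boldsymbol\xi^TR\boldsymbol\xi=\operatorname{tr}(R^2)+O_P(\sqrt p)$ and $qa\,\boldsymbol\delta^TR\boldsymbol\xi=o_P(1)$. Also
$$E\big|\boldsymbol\delta^TR\boldsymbol\delta-\|\boldsymbol\delta\|^2\big|\le B^2\pi^2\kappa p^{3/2}\to0.$$
Apply Theorems 1 and 2. ∎

### S4. Proof of Theorem 3

**Sufficiency.** Use $\hat{\mathcal C}$ if $p>2n$, and Fisher's rule otherwise. Along subsequences with $p/n\to\infty$, Theorem 1 applies. Along subsequences with $p/n\to0$, the argument of Lemma 5(i) shows that Fisher's rule matches even the rule that knows $\boldsymbol\theta$.

**Necessity.** If the condition fails, then along a subsequence either $p/n$ has a limit in $(0,\infty)$, or $\log p\ge c_0\sqrt n$ for some $c_0>0$.

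In both cases, take $\boldsymbol\mu_0=0$, code the new label as $y=\pm1$, and multiply the training vectors of class 1 by $-1$.

**Case A: $p\asymp n$.** Take $D=I_p$ and $G=N(0,1/(n+1))$. Give $R$ independent $N(0,\epsilon_0^2/p)$ entries above the diagonal, conditioned on (A1), where $0<4\epsilon_0<1-1/\kappa$. By the standard bound for Wigner matrices, $\|R-I_p\|\le3\epsilon_0$ with probability tending to one.

After an orthogonal transformation, the training data consist of $\mathbf z\sim N(\sqrt nR\boldsymbol\theta,R)$ and $n-1$ independent $N(0,R)$ residual vectors. Let $\mathbf x$ be the new observation. Integrating out $\boldsymbol\theta$, the log density of $(\mathbf z,\mathbf x)$ given $(R,y)$ is, up to a constant,
$$-\log\det R-\tfrac12\log\det(I_p+R)-\tfrac12\mathbf z^TR^{-1}\mathbf z-\tfrac12\mathbf x^TR^{-1}\mathbf x+\tfrac12\mathbf z_y^T(I_p+R)^{-1}\mathbf z_y, \tag{S.8}$$
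where $\mathbf z_y=(\sqrt n\mathbf z+y\mathbf x)/\sqrt{n+1}$. The oracle's log odds are therefore
$$\Lambda(R)=\frac{2\sqrt n}{n+1}\,\mathbf z^T(I_p+R)^{-1}\mathbf x .$$
The excess error of a rule $\mathcal C$, averaged over $R$, is the expectation of the loss $\tanh(|\Lambda|/2)1\{\mathcal C\ne\operatorname{sign}\Lambda\}$.

With probability tending to one, $\|\mathbf z\|^2\asymp\|\mathbf x\|^2\asymp p$. Write $\mathbf x=yR\boldsymbol\theta+\text{noise}$, where $\|\boldsymbol\theta\|=O_P(1)$. Conditioning on everything except this noise shows that
$$\mathbf z^TQ\mathbf x=O_P(\sqrt p) \tag{S.9}$$
for any matrix $Q=Q(R)$ of bounded norm. It also shows that $\Lambda$ is conditionally normal, with mean $O_P(1)$ and variance of order one. Hence $P(1\le\Lambda\le L)\ge c$ for some fixed $L$.

We now perturb $R$ while holding the data fixed. Let $U$ be $Kp^{-3/2}(\mathbf z\mathbf x^T+\mathbf x\mathbf z^T)$ with its diagonal removed, where $K$ is a constant. Then $\|U\|_F=O_P(p^{-1/2})$, and the removed diagonal has norm $O_P(p^{-3/2}\log p)$.

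Replacing $R$ by $R+U$ changes $Q\in\{R^{-1},(I_p+R)^{-1}\}$ by $-QUQ+O_P(1/p)$ in operator norm. For $Q=(I_p+R)^{-1}$,
$$\mathbf z^TQUQ\mathbf x=Kp^{-3/2}\{(\mathbf z^TQ\mathbf z)(\mathbf x^TQ\mathbf x)+(\mathbf z^TQ\mathbf x)^2\}+o_P(1).$$
Thus $\Lambda(R)-\Lambda(R+U)=O_P(1)$. For $K$ large enough, this difference exceeds $L+1$ with probability tending to one.

The same replacement changes the joint log density of $R$ and the data by only $O_P(1)$:

- The prior term changes by a multiple of $p[2\operatorname{tr}\{(R-I_p)U\}+\|U\|_F^2]$, which is $O_P(1)$ by (S.9).
- The log determinants in (S.8) change by $O(\sqrt p\|U\|_F)$.
- For both choices of $Q$, the forms $\mathbf z^TQUQ\mathbf z$ and $\mathbf x^TQUQ\mathbf x$ are $O_P(1)$ by (S.9). The cross term in (S.8) is $y\Lambda/2$.
- Given $(R,\mathbf z,\mathbf x)$, the two laws of the residual vectors have Kullback–Leibler divergence $O(n\|U\|_F^2)=O_P(1)$. Their log likelihood ratio is therefore $O_P(1)$.

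So there is an event of probability at least $c/2$ on which $\Lambda(R)\ge1$, $\Lambda(R+U)\le-1$, and the ratio of the new density to the old is at least some $c'\in(0,1)$.

The map $(R,\text{data})\mapsto(R+U,\text{data})$ is a bijection preserving Lebesgue measure, because $U$ depends only on the data. Any rule makes the same decision at a point and at its image. On the event above, its two losses thus sum to at least $\tanh(1/2)$. Integrating, its average excess error is at least $cc'\tanh(1/2)/4$.

**Case B: $\log p\ge c_0\sqrt n$.** Take $R=I_p$, and let $G$ put mass $\pi$ at $q$ and the rest at zero. Choose $q$ so that
$$a^2:=(n+1)q^2=c_0\sqrt n/20,$$
which gives $e^{a^2}\le p^{1/20}$.

The standardized training and test values of one feature form a vector $\mathbf x\in\mathbb R^{n+1}$. Its density with respect to $\gamma$ is $1-\pi+\pi\ell_y$, where
$$\ell_y(\mathbf x)=\exp\Big\{q\sum_{i\le n}x_i+qyx_{n+1}-a^2/2\Big\}.$$
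Put $\bar\ell=(\ell_++\ell_-)/2$ and $f=(\ell_+-\ell_-)/2$. In $L^2(\gamma)$, we have $\|f\|^2\sim q^2e^{a^2}\to\infty$. Choose $\pi$ so that $p\pi^2\|f\|^2=1$. Then $\pi\le p^{-1/2}$ and
$$p\pi^3\int\bar\ell^3d\gamma\le p^{-1/2}e^{3a^2}\to0. \tag{S.10}$$

*The oracle error.* The two laws of $\mathbf x$ are $(1\pm W)\bar P$, where $\bar P=(1-\pi+\pi\bar\ell)\gamma$ and $W=\pi f/(1-\pi+\pi\bar\ell)$. We have $|f|\le\bar\ell$ and
$$1-\pi\bar\ell\le(1-\pi+\pi\bar\ell)^{-1}\le(1-\pi)^{-1}.$$
With (S.10), these give
$$E_{\bar P}W=0,\qquad pE_{\bar P}W^2=p\pi^2\|f\|^2+o(1),\qquad pE_{\bar P}|W|^3\to0 .$$
The log likelihood ratio from all features is thus $2\sum_jW_j+o_P(1)$. By Lyapunov's theorem, it converges to $N(2y,4)$ under label $y$. Hence $\mathrm{Err}^*\to\Phi(-1)$.

*The error with unknown variances.* We use the Hunt–Stein averaging argument. Give the $\log D_{jj}$ independent uniform priors on $[-L,L]$, and let $L\to\infty$ with $n$ and $p$ fixed. In total variation, the log norms of the feature vectors become independent of their directions and of $y$. The worst-case error of any rule is therefore at least the Bayes error based on the directions $\mathbf x/\|\mathbf x\|$.

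In this reduced problem, $\bar\ell$ and $f$ are replaced by their conditional expectations under $\gamma$ given the direction. Call the latter $\tilde f$. By Jensen's inequality, (S.10) still holds. The calculation above then gives the error $\Phi(-\|\tilde f\|/\|f\|)+o(1)$.

It remains to bound this ratio away from one, and we may assume $\tilde f\ne0$. Let $P_1=f^2\gamma/\|f\|^2$ and $P_2=\tilde f^2\gamma/\|\tilde f\|^2$. Then
$$\frac{\|\tilde f\|}{\|f\|}=\frac{\int f\tilde f\,d\gamma}{\|f\|\|\tilde f\|}\le\int\sqrt{dP_1\,dP_2}\le\sqrt{1-\mathrm{TV}(P_1,P_2)^2}.$$
Under $P_2$, we have $\|\mathbf x\|^2\sim\chi^2_{n+1}$, because $\tilde f$ depends only on the direction. Under $P_1$, the first $n$ coordinates are independent $N(2q,1)$. The last has density proportional to $\sinh^2(qx)\phi(x)$, and so has bounded second moment.

Thus $(\|\mathbf x\|^2-n)/\sqrt n$ converges to $N(0,2)$ under $P_2$ and to $N(c_0/5,2)$ under $P_1$. The total variation distance stays bounded away from zero, and so does the worst-case excess error. ∎

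## References

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

Cai, T. and W. Liu (2011). A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association 106*, 1566–1577.

Cai, T. and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B 81*, 675–705.

Chernozhukov, V., C. Hansen, and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics 45*, 39–76.

Chun, S., M. Imakaev, D. Hui, et al. (2020). Non-parametric polygenic risk prediction via partitioned GWAS summary statistics. *American Journal of Human Genetics 107*, 46–59.

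Dicker, L. H. and S. D. Zhao (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika 103*, 21–34.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics 46*, 247–279.

Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A 367*, 4449–4470.

Fan, J. and Y. Fan (2008). High dimensional classification using features annealed independence rules. *Annals of Statistics 36*, 2605–2637.

Fan, Y., J. Jin, and Z. Yao (2013). Optimal classification in sparse Gaussian graphic model. *Annals of Statistics 41*, 2537–2571.

Fan, Z., Y. Shen, H. Wang, and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

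Greenshtein, E. and J. Park (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *Journal of Machine Learning Research 10*, 1687–1704.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*, 1061–1083.

Han, Q. and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A 367*, 4427–4448.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics 37*, 1647–1684.

Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proceedings of the National Academy of Sciences 106*, 8859–8864.

Mai, Q., H. Zou, and M. Yuan (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika 99*, 29–42.

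Verdú, S. (1998). *Multiuser Detection*. Cambridge University Press.

Wang, N., S. Ren, and Q. Mai. Linear discriminant analysis with sparse and dense signals. *Statistica Sinica*.
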